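# A sharp precision threshold for avoiding regular saddle points in the variable sample size spectral projected gradient method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The variable sample size spectral projected gradient method of Krejić and Krklec Jerinkić minimizes an expectation by matching the decrease in each iteration to a precision function $\nu$ of the sample size $N$. We show that this function decides whether the method can end at a saddle point. We assume that the feasible set is a polytope, that the integrand has a Lipschitz Hessian with square integrable bounds, and that $\nu$ is regularly varying with index in $(-1,0)$. The lower safeguard on the spectral step must be small, and the sample may grow by at most an arbitrary fixed factor per iteration. Call a stationary point regular if it satisfies strict complementarity and a local error bound. If $\nu=o(\sqrt{\ln\ln N/N})$, then from every starting point the method almost surely does not converge to a regular saddle at which the gradient noise has a component along a direction of negative curvature. If all stationary points are regular and the noise is nondegenerate, the iterates converge R-linearly to a local minimizer almost surely. The threshold is sharp: for any $\nu$ of order at least $\sqrt{\ln\ln N/N}$, both conclusions fail on a planar polynomial problem with suitable line search parameters.

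**Key words:** spectral projected gradient, sample average approximation, variable sample size, saddle points, law of the iterated logarithm

## 1 Introduction

We study the problem

$$\min f(x)=E[F(x,\xi)]\quad\text{subject to}\quad x\in\Omega, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a polytope and $F(\cdot,\xi)$ is smooth but need not be convex. One i.i.d. sequence $\xi^1,\xi^2,\dots$ defines the nested sample average approximations

$$f_N(x)=\frac1N\sum_{i=1}^N F(x,\xi^i).$$

A variable sample size method takes its $k$th step on $f_{N_k}$. Convergence to stationary points as $N_k\to\infty$ was studied by Wardi [25], Yan and Mukai [26], and Shapiro and Wardi [22]. Bastin et al. [2] let $N_k$ rise and fall with the progress of the iteration.

Krejić and Krklec Jerinkić [12] combined such a schedule with the Spectral Projected Gradient (SPG) method of Birgin et al. [5], which uses the step of Barzilai and Borwein [1]. Their rule keeps a decrease measure $dm_k$ close to a precision $\nu(x_k,N_{k+1})$. They proved that almost surely (a.s.) some accumulation point is stationary, and that all are stationary if the sample grows fast enough. Two of the precision functions they discuss are

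$$C(x)\sqrt{\frac{\ln\ln N}{N}}\qquad\text{and}\qquad 1.96\,\frac{\hat\sigma(x,N)}{\sqrt N}, \tag{2}$$

where $\hat\sigma^2$ is the sample variance. The first is a rigorous error bound. The second is the cheaper substitute used in their computations.

A stationary point need not solve (1), even locally. Adaptive sampling methods can obtain second order guarantees by estimating Hessians, as in Blanchet et al. [6]. For gradient methods there are two established approaches to saddle avoidance.

The first uses persistent noise and diminishing steps. It goes back to Pemantle [18] and Brandière and Duflo [7], and was extended to nonsmooth problems by Davis et al. [10] and Bianchi et al. [4].

The second uses a generic starting point and a stable set theorem, as in Lee et al. [13]. Recent versions treat prescribed varying steps (Muşat and Boumal [16]) and stochastic updates with prescribed steps (Qiu et al. [19]). Muşat and Boumal [15] treat a line search that is modified so that the step eventually becomes constant, and they explain why ordinary backtracking is beyond this technique.

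Neither approach covers the method of [12]. Its steps do not vanish, need not settle, and depend discontinuously on the data. Its observations are reused, and with either choice in (2) its noise becomes negligible compared with the scale of the gradient.

We show that this small noise is nevertheless enough, provided that

$$\nu=o\Big(\sqrt{\ln\ln N/N}\Big). \tag{3}$$

The results hold under Assumptions A1–A4 below, for the method of [12] with the added safeguard $N_{k+1}\le\Theta N_k$, where the integer $\Theta\ge2$ is arbitrary.

* Under (3), from every starting point, the iterates a.s. do not converge to a saddle that satisfies strict complementarity and a local error bound and is excited by the noise (Theorem 4.1).
* Under (3), if all stationary points satisfy the first two conditions and all saddles are excited, the whole sequence a.s. converges R-linearly to a local minimizer (Theorem 4.2). For nondegenerate noise this covers almost every linear perturbation of the objective (Corollary 4.1).
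* If $\nu$ is at least a positive multiple of $\sqrt{\ln\ln N/N}$, both statements fail for some problem and some admissible line search parameters (Theorem 5.1).

Thus the two functions in (2) lie on opposite sides of the threshold, and the cheaper one has the stronger guarantee. We know of no earlier theorem that derives saddle avoidance from the sample size rule of a first order method.

The threshold has a simple explanation. At distance $r$ from a saddle, an adaptive choice of steps can correct the unstable coordinate by $O(r^2)$ through the nonlinear terms. It may therefore act as a feedback that steers the iterates into the saddle. The sample size rule enforces $r^2\approx\nu$. New observations displace the saddle of $f_N$, infinitely often by an amount of order $\sqrt{\ln\ln N/N}$. Under (3) the feedback cannot compensate for these displacements.

Section 2 contains the assumptions and Section 3 the algorithms. The positive results are proved in Section 4 and their sharpness in Section 5. Section 6 concludes.

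## 2 Preliminaries

**Assumption A1.** The set $\Omega$ is a nonempty bounded polyhedron.

**Assumption A2.** The observations $\xi^i$ are i.i.d. copies of $\xi$. The function $F$ is measurable in $\xi$ and is $C^2$ in $x$ on an open convex set containing $\Omega$. On that set, $|F|$, $\|\nabla F\|$, $\|\nabla^2F\|$ and the Lipschitz constant of $\nabla^2F$ are at most $K(\xi)$, where $EK^2<\infty$.

**Assumption A3.** The precision $\nu(x,N)$ is a measurable function of $x,\xi^1,\dots,\xi^N$. There is a deterministic, positive, nonincreasing function $\bar\nu$ such that a.s. $\nu(x,N)/\bar\nu(N)$ is bounded above and away from zero over $x\in\Omega$ and $N\ge N_0$, where $N_0$ is the initial sample size. For some $a\in(0,1)$,

$$\lim_{N\to\infty}\bar\nu(cN)/\bar\nu(N)=c^{-a}\quad\text{for all }c>0.$$

In particular $\bar\nu(N)=N^{-a+o(1)}$. Condition (3) is understood as a condition on $\bar\nu$. The second function in (2) satisfies A3 with $\bar\nu(N)=N^{-1/2}$ whenever $\hat\sigma$ is bounded away from zero. Replacing $\hat\sigma$ by its maximum with a positive constant always ensures this.

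**Notation.** We write $\mathcal F_N=\sigma(\xi^1,\dots,\xi^N)$ and $L=\max_\Omega\|\nabla^2f\|$. The Euclidean projection onto $\Omega$ is $P_\Omega$, and $S$ is the set of stationary points of (1). The sampling error is

$$e_N=\max_{x\in\Omega}\big(\|\nabla f_N(x)-\nabla f(x)\|+\|\nabla^2f_N(x)-\nabla^2f(x)\|\big).$$

**Lemma 2.1.** *Under A1–A2 there is a constant $c$ such that $E\max_{N\le M}(Ne_N)^2\le cM$ for all $M$. Moreover, $e_N=o(\ln N/\sqrt N)$ a.s.*

*Proof.* A class of functions that is Lipschitz in a parameter ranging over a compact subset of $\mathbb R^n$, with square integrable envelope and Lipschitz constant, has an empirical process whose supremum is bounded in $L^2$; see van der Vaart and Wellner [24, Sections 2.7 and 2.14]. Applied to the entries of $\nabla F$ and $\nabla^2F$, this gives $E(Ne_N)^2=O(N)$.

Since $Ne_N$ is the norm of a sum of independent centered terms, it is a submartingale. Doob's inequality gives the first claim. Hence $\sum_j j^{-2}2^{-j}\max_{N\le2^j}(Ne_N)^2$ is finite a.s., which gives the second. □

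Together with A3, this shows that

$$e_N^2=o(\bar\nu(N))\quad\text{a.s.} \tag{4}$$

For a face $\Phi$ of $\Omega$, let $V$ be the linear subspace parallel to it and $\Pi$ the orthogonal projector onto $V$. Let $H(x)$ be the restriction of $\Pi\nabla^2f(x)$ to $V$. Let $d(x)$ be $x$ minus its projection onto the affine hull of $\Phi$. The face of a point is the face that contains it in its relative interior.

**Definition 2.1.** A point $x^*\in S$ with face $\Phi$ is *regular* if

1. $-\nabla f(x^*)$ lies in the relative interior of the normal cone of $\Omega$ at $x^*$, and
2. there is $C$ such that $\operatorname{dist}(x,S)\le C\|\Pi\nabla f(x)\|$ for $x\in\Phi$ near $x^*$.

A *regular saddle* is a regular point that is not a local minimizer. It is *excited* if $\operatorname{Var}(v^T\nabla F(x^*,\xi))>0$ for some eigenvector $v$ of $H(x^*)$ with negative eigenvalue.

The first condition is strict complementarity, and it is automatic at interior points. The second is an error bound in the sense of Luo and Tseng [14]. It holds when $H(x^*)$ is nonsingular, but it also allows manifolds of stationary points.

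The next lemma collects standard consequences; compare Burke and Moré [8] and Rebjock and Boumal [21].

**Lemma 2.2.** *Let $x^*$ be regular with face $\Phi$, and let $0<\alpha_{\min}<\alpha_{\max}$.*

*(i) There is $c>0$ such that, for $x\in\Omega$ near $x^*$, $g$ near $\nabla f(x^*)$ and $\alpha\in[\alpha_{\min},\alpha_{\max}]$,*

$$P_\Omega(x-\alpha g)-x=-\alpha\Pi g-d(x),\qquad g^Td(x)\ge c\|d(x)\|. \tag{5}$$

*In particular, $S$ coincides near $x^*$ with $\{x\in\Phi:\Pi\nabla f(x)=0\}$.*

*(ii) If $\Pi_0$ is the orthogonal projector onto the kernel of $H(x^*)$, then $\Pi_0\nabla f(x)=o(\|\Pi\nabla f(x)\|)$ as $x\to x^*$ in $\Phi$.*

*(iii) The function $f$ is constant on $S$ near $x^*$. If $H(x^*)$ has no negative eigenvalue, then $x^*$ is a local minimizer.*

*Proof.* (i) The normal cone is the same at all relative interior points of $\Phi$, and it spans $V^\perp$. The point $z=x-\alpha\Pi g-d(x)$ is in the affine hull of $\Phi$ and close to $x^*$, so it is such a point. The vector $x-\alpha g-z\in V^\perp$ is close to $-\alpha\nabla f(x^*)$, so it is normal at $z$. This proves the identity.

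For small $c$ and $d(x)\ne0$, the vector $-(I-\Pi)g+c\,d(x)/\|d(x)\|$ is also normal. Its inner product with $x-x^*$ is therefore nonpositive, which is the inequality.

(ii) Let $x'$ be a stationary point nearest to $x$. By (i), $x'\in\Phi$ and $\Pi\nabla f(x')=0$. Therefore $\Pi_0\nabla f(x)=\Pi_0(\nabla f(x)-\nabla f(x'))=o(\|x-x'\|)$. Now apply the error bound.

(iii) By the implicit function theorem, $\Gamma=\{x\in\Phi:(\Pi-\Pi_0)\nabla f(x)=0\}$ is locally a $C^1$ graph over the kernel. By (ii), $\Pi\nabla f$ vanishes on $\Gamma$ near $x^*$. So $S=\Gamma$ locally, and $f$ is constant there.

If $H(x^*)$ is positive semidefinite, then $f$ is locally strongly convex on each slice of $\Phi$ parallel to the range of $H(x^*)$, and its minimum on the slice lies on $\Gamma$. Thus $x^*$ is a local minimizer on $\Phi$. Finally, (5) and the mean value theorem give $f(x)\ge f(x-d(x))$ for $x\in\Omega$ near $x^*$. □

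By (iii), a regular saddle is excited whenever the covariance of $\nabla F(x^*,\xi)$ is positive definite.

## 3 Algorithms

The parameters are $0<\alpha_{\min}<\alpha_{\max}$, $\beta,\eta\in(0,1)$, a summable positive sequence $\{\varepsilon_k\}$, a function $\gamma:\mathbb N\to(0,1)$ and an integer $\Theta\ge2$. We start from $x_0\in\Omega$, $\alpha_0\in[\alpha_{\min},\alpha_{\max}]$ and $N_0=N_0^{\min}$.

**Algorithm 1.** For $k=0,1,\dots$:

*Step 1.* Set $g_k=\nabla f_{N_k}(x_k)$ and $p_k=P_\Omega(x_k-\alpha_kg_k)-x_k$.

*Step 2.* Let $\lambda_k$ be the largest of $1,\beta,\beta^2,\dots$ for which

$$f_{N_k}(x_k+\lambda_kp_k)\le f_{N_k}(x_k)+\eta\lambda_kp_k^Tg_k+\varepsilon_k. \tag{6}$$

Put $s_k=\lambda_kp_k$, $x_{k+1}=x_k+s_k$ and $dm_k=-s_k^Tg_k$.

*Step 3.* Obtain $N_{k+1}$ from Algorithm 2.

*Step 4.* With $N=\min\{N_k,N_{k+1}\}$, put $y_k=\nabla f_N(x_{k+1})-\nabla f_N(x_k)$. If $s_k^Ty_k>0$, let $\alpha_{k+1}$ be the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to $\|s_k\|^2/s_k^Ty_k$. Otherwise let $\alpha_{k+1}=\alpha_{\min}$.

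**Algorithm 2.**

*Step 1.* Start with $N=\max\{N_k,N_k^{\min}\}$.

* If $dm_k>\nu(x_k,N_k)$, decrease $N$ by one as long as $dm_k>\nu(x_k,N)$ and $N>N_k^{\min}$.
* If $dm_k<\nu(x_k,N_k)$, increase $N$ by one as long as $dm_k<\nu(x_k,N)$ and $N<\Theta N_k$.

*Step 2.* Set $N_{k+1}=N$, except that $N_{k+1}=N_k$ if $N<N_k$ and

$$\left|\frac{f_N(x_k)-f_N(x_{k+1})}{f_{N_k}(x_k)-f_{N_k}(x_{k+1})}-1\right|\ge\frac{N_k-N}{N_k}.$$

A zero denominator counts as satisfying this inequality.

*Step 3.* Suppose that $N_{k+1}\ne N_k$, that this size was used before, and that its most recent period of use began at iteration $l$. If

$$\frac{f_{N_{k+1}}(x_l)-f_{N_{k+1}}(x_{k+1})}{k+1-l}\le\gamma(N_{k+1})\,\nu(x_{k+1},N_{k+1}), \tag{7}$$

choose by any fixed rule an integer $N_{k+1}^{\min}$ with $N_k^{\min}<N_{k+1}^{\min}\le N_{k+1}+1$. In all other cases put $N_{k+1}^{\min}=N_k^{\min}$.

These are the algorithms of [12], with one change and two conventions. The change is the cap $\Theta N_k$. It prevents one accidentally short step from requesting an arbitrarily large sample, and it replaces the separate treatment of $p_k=0$ in [12]. The conventions fix the size of the increase in Step 3 of Algorithm 2 and the treatment of zero denominators, which [12] leaves open.

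**Assumption A4.** $\alpha_{\min}L<2$.

The computations in [12] use $\alpha_{\min}=10^{-8}$. There is no restriction on $\alpha_{\max}$.

**Lemma 3.1.** *Under A1–A3, a.s. $N_k\to\infty$, and $\lambda_k\ge\lambda_{\min}>0$ for large $k$. Moreover, a.s. there is $C$ such that, for all $k$,*

$$N_{k+1}\le\Theta N_k, \tag{8}$$

$$N_{k+1}\ge2N_k\quad\text{or}\quad\bar\nu(N_{k+1})\le C\,dm_k, \tag{9}$$

$$N_{k+1}\le N_k+1\quad\text{or}\quad dm_k\le C\bar\nu(N_k). \tag{10}$$

*If $\nu=\bar\nu$, then $C$ depends only on $\bar\nu$.*

*Proof.* By construction $N_{k+1}\ge N_k^{\min}$ and $N_k^{\min}\le N_k+1$. This gives (8). It also shows that $N_{k+1}>N_k+1$ requires $dm_k<\nu(x_k,N_k)$, which gives (10). Unless the cap is reached, Step 1 of Algorithm 2 finds some $N'\le N_{k+1}+1$ with $\nu(x_k,N')\le dm_k$. Then (9) follows from A3.

The projection satisfies $p_k^Tg_k\le-\|p_k\|^2/\alpha_{\max}$, so $dm_k\ge0$. For the divergence of $N_k$ we follow [12, Theorem 4.1]. If $N_k$ were eventually constant, summing (6) would give $dm_k\to0$, and Algorithm 2 would increase the sample. If some size $N$ were re-entered infinitely often, then $N_k^{\min}$ would be bounded, so (7) would fail at all late entries. Then $f_N$ would decrease by a fixed positive amount between consecutive entries, although it is bounded on $\Omega$. Hence $N_k\to\infty$.

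For large $k$ we now have $\|\nabla^2f_{N_k}\|\le L+1$ on $\Omega$. Then (6) holds for every trial value not exceeding $2(1-\eta)/(\alpha_{\max}(L+1))$. □

We write $t_k=\lambda_k\alpha_k$. For large $k$ it lies in $[t_{\min},\alpha_{\max}]$, where $t_{\min}=\lambda_{\min}\alpha_{\min}$. Define

$$k(M)=\min\{k:N_k>M\}.$$

The first $M$ observations suffice to run the algorithms until they request another one. Therefore

$$x_{k(M)}\ \text{is }\mathcal F_M\text{-measurable}. \tag{11}$$

## 4 Convergence theory

We first show that a run which approaches regular stationary points contracts geometrically, even if these points are saddles. We then construct fluctuations of the sample that are incompatible with contraction to a saddle.

Throughout, we discard the null set on which A3, Lemma 2.1 or Lemma 3.1 fails. Constants denoted by $C$ may depend on the run and may change from line to line.

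**Lemma 4.1.** *Assume A1–A4. Consider a run all of whose accumulation points are regular stationary points. Then $x_k$ converges R-linearly to a point $x^*$. With the notation of the face of $x^*$, put*

$$r_k=\|\Pi\nabla f(x_k)\|+\|d(x_k)\|^{1/2}+\bar\nu(N_k)^{1/2}.$$

*There are $C$ and $\theta\in(0,1)$ such that, for all large $k$ and all $j\ge k$,*

$$r_j\le C\theta^{j-k}r_k,\qquad\|x_j-x_k\|\le Cr_k,\qquad r_k^2\le C\bar\nu(N_k). \tag{12}$$

*Proof.* All accumulation points are stationary and $e_{N_k}\to0$, so $s_k\to0$. The set of accumulation points is therefore connected. By Lemma 2.2(i) all its points have the same face $\Phi$, which we use to define $r_k$. Clearly $0<r_k\to0$. By compactness, (5) applies to $(x_k,g_k)$ for all large $k$, with a common constant.

Write $G_k=\Pi\nabla f(x_k)$ and $d_k=d(x_k)$. By (4), $e_{N_k}=o(r_k)$. Thus, for large $k$,

$$s_k=-t_k\Pi g_k-\lambda_kd_k=-t_kG_k+o(r_k),\qquad d_{k+1}=(1-\lambda_k)d_k, \tag{13}$$

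$$C^{-1}dm_k\le\|\Pi g_k\|^2+\|d_k\|\le C\,dm_k. \tag{14}$$

Fix $q\in(2^{-a},1)$. From (9),

$$\bar\nu(N_{k+1})\le\max\{q\,\bar\nu(N_k),\,C\,dm_k\}. \tag{15}$$

These relations imply $\|s_k\|\le Cr_k$ and $r_{k+1}\le Cr_k$.

Let $A_k=\sup_{j\ge k}r_j$. We claim that there is $T$ such that

$$A_{k+T}\le A_k/2\quad\text{for all large }k. \tag{16}$$

Otherwise there are indices $k_i\to\infty$ and $j_i$ with $j_i-k_i\to\infty$ and $r_{j_i}>A_{k_i}/2$. Pass to a diagonal subsequence along which $x_{j_i}\to\bar x$ and, for every $l\in\mathbb Z$,

$$\frac{G_{j_i+l}}{A_{k_i}}\to\hat G_l,\qquad\frac{\|d_{j_i+l}\|}{A_{k_i}^2}\to\hat d_l,\qquad\frac{\bar\nu(N_{j_i+l})}{A_{k_i}^2}\to\hat\nu_l,\qquad t_{j_i+l}\to\hat t_l.$$

The first three limit sequences are bounded on $\mathbb Z$, and they do not all vanish at $l=0$. Since $s_k\to0$, also $x_{j_i+l}\to\bar x$. By (13),

$$\hat G_{l+1}=(I-\hat t_lH(\bar x))\hat G_l,\qquad\hat d_{l+1}\le(1-\lambda_{\min})\hat d_l.$$

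Boundedness as $l\to-\infty$ forces $\hat d\equiv0$.

Decompose $\hat G$ along the eigenspaces of $H(\bar x)$. The components with negative eigenvalues vanish, because otherwise they would be unbounded as $l\to+\infty$. The kernel component vanishes by Lemma 2.2(ii), applied at the points $x_j-d_j\in\Phi$, since $\|d_j\|=o(r_j)$.

Suppose that $\hat G\not\equiv0$. Let $\kappa>0$ be the smallest eigenvalue whose component is not identically zero, and suppose this component is nonzero at $l_0$. By the recursion it is nonzero at every $l\le l_0$.

For such $l$, the rescaled step $s_{j_i+l-1}/A_{k_i}$ tends to $\hat s=-\hat t_{l-1}\hat G_{l-1}\ne0$. The rescaled vector $y_{j_i+l-1}/A_{k_i}$ tends to $\nabla^2f(\bar x)\hat s$. By the choice of $\kappa$ we have $\hat s^T\nabla^2f(\bar x)\hat s\ge\kappa\|\hat s\|^2$. Step 4 of Algorithm 1 and A4 now give

$$t_{\min}\kappa\le\hat t_l\kappa\le\max\{\alpha_{\min}L,1\}<2.$$

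So this component contracts by a uniform factor at every $l\le l_0$, and it is unbounded as $l\to-\infty$. This is impossible, and hence $\hat G\equiv0$.

Now (14) and (15) give $\hat\nu_{l+1}\le q\hat\nu_l$, so $\hat\nu\equiv0$ as well. This contradiction proves (16).

By (16), $A_k=\max_{k\le j<k+T}r_j\le Cr_k$. Iterating (16) gives the first inequality in (12). Summing $\|s_j\|\le Cr_j$ gives the second, together with R-linear convergence.

It follows that $\bar\nu(N_k)$ decays geometrically, so $N_k$ grows at least geometrically. Given a large $k$, let $i<k$ be the last index with $N_{i+1}>N_i+1$. This index exists and tends to infinity with $k$. We have $N_k\le N_{i+1}+k\le\Theta N_i+k$, so $N_i\ge N_k/(2\Theta)$. By (4), (14), (10) and A3,

$$r_k^2\le Cr_i^2\le C\big(dm_i+\bar\nu(N_i)\big)\le C\bar\nu(N_i)\le C\bar\nu(N_k).\qquad\square$$

The idea of treating the smallest eigenvalue first comes from the analysis of convex quadratics by Raydan [20] and Dai and Liao [9].

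We next select an unstable direction as a function of the current point. Fix a face $\Phi$ and an integer $b\ge1$. Consider the pairs $(x,v)\in\Omega\times V$ with $\|v\|=1$ and

$$H(x)v=-\mu v\ \text{ for some }\mu\ge1/b,\qquad\operatorname{Var}(v^T\nabla F(x,\xi))\ge1/b,\qquad v^T\nabla f(x)\ge0. \tag{17}$$

They form a compact set. Let $X_{\Phi,b}$ be its projection onto the first factor. For $x\in X_{\Phi,b}$, let $v(x)$ be the lexicographically smallest admissible vector. This is a Borel function.

If $x^*$ is an excited regular saddle with face $\Phi$, then some $X_{\Phi,b}$ contains a neighborhood of $x^*$ in $\Omega$. To see this, let $Q(x)$ be the spectral projector of $H(x)$ for the eigenvalues near the negative eigenvalues of $H(x^*)$. The total variance of $Q(x)\nabla F(x,\xi)$ is continuous near $x^*$ and positive at $x^*$. One of the corresponding orthonormal eigenvectors carries at least a fraction $1/n$ of it, and its sign can be chosen freely.

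**Lemma 4.2.** *Assume A1–A3 and (3), and let $X=X_{\Phi,b}$ be nonempty. Put $M_i=2^{i^2}$. Let $z_i=x_{k(M_i)}$ if this point is in $X$, and let $z_i$ be a fixed point of $X$ otherwise. Define*

$$Z_N^i=v(z_i)^T\big(\nabla f_N(z_i)-\nabla f(z_i)\big).$$

*There are a constant $B$ and integers $h_i\to\infty$ with $\sqrt{M_i}\,\bar\nu(M_i)=o(h_i)$ such that a.s., for infinitely many $i$,*

$$\sqrt{M_i}\,Z_N^i\ge h_i\frac{M_i}{N}\mathbf 1_{\{N\ge2M_i\}}-B\Big(\frac{M_i}{N}+1\Big)\quad\text{for all }N\ge1. \tag{18}$$

*Proof.* By (3), $\omega_i=\max\{1,\sqrt{M_i}\,\bar\nu(M_i)\}=o(\sqrt{\ln i})$. Take $h_i=\lceil\omega_i^{1/2}(\ln i)^{1/4}\rceil$. Then $\omega_i=o(h_i)$ and $h_i^2=o(\ln i)$.

Fix a large $i$ and write $M=M_i$ and $h=h_i$. Put $R_i=2^{i^2+i}$, so that $R_{i-1}=2^{-i}M$ and $R_i=2^iM$. Let

$$Y_m=v(z_i)^T\big(\nabla F(z_i,\xi^m)-\nabla f(z_i)\big).$$

For a constant $B_0$, let $\mathcal E_i\in\mathcal F_{R_i}$ be the event that the following three conditions hold.

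(a) For $R_{i-1}<N\le M$, $\ \max_{x\in\Omega}\big\|\sum_{m=R_{i-1}+1}^N(\nabla F(x,\xi^m)-\nabla f(x))\big\|\le B_0\sqrt M$.

(b) For $M<N\le2M$, $\ \sum_{m=M+1}^NY_m\ge-\sqrt M$; and $\sum_{m=M+1}^{2M}Y_m\ge h\sqrt M$.

(c) For $2M<N\le R_i$, $\ \sum_{m=2M+1}^NY_m\ge-B_0N/\sqrt M$.

Condition (a) is independent of $\mathcal F_{R_{i-1}}$. By Lemma 2.1, it has probability at least $1/2$ if $B_0$ is large.

Now condition on $\mathcal F_M$. By (11), the variables $Y_m$ with $m>M$ are then i.i.d. and centered, with variance in $[1/b,EK^2]$. The Hájek–Rényi inequality bounds the probability that (c) fails by

$$MB_0^{-2}EK^2\sum_{N>2M}N^{-2}\le EK^2/(2B_0^2).$$

Fix $B_0$ so large that this is also at most $1/2$.

For (b), split $(M,2M]$ into $h^2$ consecutive blocks whose lengths differ by at most one. These lengths are asymptotic to $M/h^2\to\infty$. Since $|Y_m|\le K(\xi^m)+EK$, Lindeberg's condition holds uniformly in $z_i\in X$. By the central limit theorem there is a constant $p>0$ such that, for all large $i$, each block sum is at least $\sqrt M/h$ with probability at least $2p$.

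By Kolmogorov's inequality, the probability that some partial sum within a given block is below $-\sqrt M$ is $O(h^{-2})$, hence at most $p$. Condition (b) holds if every block has sum at least $\sqrt M/h$ and no such partial sum. So (b) has probability at least $p^{h^2}$.

Conditions (b) and (c) are conditionally independent. Therefore, for large $i$,

$$P(\mathcal E_i\mid\mathcal F_{R_{i-1}})\ge p^{h_i^2}/4\ge1/i.$$

By the conditional Borel–Cantelli lemma [11, Theorem 4.3.4], a.s. infinitely many $\mathcal E_i$ occur.

Lemma 2.1 controls the remaining observations. Almost surely, both

$$M^{-1/2}\max_{N\le R_{i-1}}Ne_N\qquad\text{and}\qquad M^{1/2}\sup_{N>R_i}e_N$$

are $O(i^22^{-i/2})$. On $\mathcal E_i$ with $i$ large, the first bound and (a)–(c) give (18) for $N\le R_i$, with $B=B_0+2$. For $N>R_i$ it follows from the second bound and $h_i2^{-i}\to0$. □

We can now prove the main result. Its proof expresses the unstable coordinate through future noise, an idea used for stochastic approximation by Brandière and Duflo [7]. Here the weights in that expression depend on the future noise as well. For this reason Lemma 4.2 bounds all sample sizes at once.

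**Theorem 4.1.** *Assume A1–A4 and (3). For every $x_0\in\Omega$, a.s. the sequence generated by Algorithms 1–2 does not converge to an excited regular saddle.*

*Proof.* There are countably many pairs $(\Phi,b)$, so a.s. the conclusion of Lemma 4.2 holds for all of them. Suppose that such a run converges to an excited regular saddle $x^*$ with face $\Phi$. Choose $b$ so that $x_k\in X_{\Phi,b}$ for large $k$.

Take a large $i$ for which (18) holds. Write $M=M_i$, $k=k(M)$, $v=v(x_k)$ and $Z_N=Z_N^i$. Let $\mu\in[1/b,L]$ be as in (17). All constants below are independent of $i$.

Since $N_k>M$, Lemma 4.1 gives

$$r_k^2\le C\bar\nu(M),\qquad\bar\nu(N_j)\le C\theta^{2(j-k)}\bar\nu(M)\quad(j\ge k).$$

By A3 there are then constants $D$ and $J$ such that $N_j\ge M/D$ for all $j\ge k$, and $N_{k+J}>2M$. With (8), the index $j^*=k(2M)$ satisfies

$$k\le j^*\le k+J,\qquad2M<N_{j^*}\le2\Theta M. \tag{19}$$

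Put $u_j=v^T\nabla f(x_j)$. For $j\ge k$, (12) and (4) show that $\|x_j-x_k\|$, $\|s_j\|$ and $e_{N_j}$ are $O(r_k)$, and that $\|d_j\|=O(r_k^2)$. The Hessian of $f$ is Lipschitz, so (13) and (17) give

$$u_{j+1}-u_j=v^T\nabla^2f(x_k)s_j+O(r_k^2)=t_j\mu\,v^Tg_j+O(r_k^2).$$

Also $v^Tg_j=u_j+Z_{N_j}+O(e_{N_j}\|x_j-x_k\|)$. Since $t_j\mu$ is bounded away from zero,

$$u_{j+1}=(1+t_j\mu)u_j+t_j\mu(Z_{N_j}+\rho_j),\qquad|\rho_j|\le C\bar\nu(M).$$

The sequence $u_j$ is bounded. Solving the recursion backward therefore yields

$$u_k=-\sum_{j\ge k}w_j(Z_{N_j}+\rho_j),\qquad w_j=t_j\mu\prod_{l=k}^j(1+t_l\mu)^{-1}.$$

The weights are positive and their sum telescopes to one. By (17) we have $u_k\ge0$, so

$$\sqrt M\sum_{j\ge k}w_jZ_{N_j}\le C\sqrt M\,\bar\nu(M)=o(h_i). \tag{20}$$

On the other hand, (19) gives $w_{j^*}\ge\bar w$ for a constant $\bar w>0$. From (18), (19) and $N_j\ge M/D$,

$$\sqrt M\sum_{j\ge k}w_jZ_{N_j}\ge\frac{\bar w\,h_i}{2\Theta}-B(D+1).$$

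This holds for arbitrarily large $i$, and it contradicts (20). □

**Theorem 4.2.** *Assume A1–A4 and (3). Suppose that every stationary point of (1) is regular and that every regular saddle is excited. Then, for every $x_0\in\Omega$, a.s. $x_k$ converges R-linearly to a local minimizer $x^*$ of (1), and $\|x_k-x^*\|^2=O(\bar\nu(N_k))$.*

*Proof.* By Lemma 2.2(iii) and compactness, $f(S)$ is finite. We use the usual crossing argument; compare Benaïm [3]. By (6) and Lemma 3.1, there is $c>0$ such that, for large $k$,

$$f(x_{k+1})\le f(x_k)-c\|p_k\|^2+\delta_k,\qquad\delta_k=\varepsilon_k+e_{N_k}\operatorname{diam}\Omega\to0. \tag{21}$$

Suppose that $f(x_k)$ does not converge. Choose a closed interval $I$ of positive length that lies strictly between its lower and upper limits and is disjoint from $f(S)$. For large $k$ with $f(x_k)\in I$, compactness bounds $\|p_k\|$ away from zero, so $f(x_{k+1})<f(x_k)$. All upward increments are at most $\delta_k$. Hence the values eventually cannot cross $I$ upward, which is a contradiction.

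So $f(x_k)$ converges, and (21) gives $p_k\to0$. All accumulation points are therefore stationary. Lemma 4.1 gives convergence and both rates. By Theorem 4.1 the limit is a local minimizer. □

**Corollary 4.1.** *Assume A1–A4 and (3), and let the covariance of $\nabla F(x,\xi)$ be positive definite on $\Omega$. For Lebesgue almost every $c\in\mathbb R^n$, the conclusion of Theorem 4.2 holds for the integrand $F(x,\xi)+c^Tx$.*

*Proof.* We use the genericity argument of Spingarn and Rockafellar [23]. For each face $\Phi$, consider the $C^1$ map $\Psi(x,y)=-\nabla f(x)-y$ on the $n$-dimensional set $\operatorname{ri}\Phi\times V^\perp$. A point $x\in\operatorname{ri}\Phi$ is stationary for the perturbed problem exactly when $c=\Psi(x,y)$ with $y$ in the normal cone.

The derivative of $\Psi$ is singular exactly when $H(x)$ is, and the corresponding values form a null set by Sard's theorem. The pairs with $y$ on the relative boundary of the normal cone form a null set, and so does their image. Thus for almost every $c$ all stationary points are regular. The perturbation does not change the covariance, so all saddles are excited. □

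**Remark 1.** The proofs use Algorithm 2 only through Lemma 3.1 and (11). They therefore also cover the rule that doubles $N_k$ when $dm_k<\nu(x_k,N_k)$ and keeps it otherwise. The spectral coefficient enters only through an upper bound in the limit taken in Lemma 4.1. That limit is the same for $y_k=g_{k+1}-g_k$, the other choice discussed in [12].

## 5 Sharpness of the threshold

Condition (3) cannot be weakened by replacing $o$ with $O$. In the following example the line search itself supplies the feedback that steers the iterates into the saddle.

**Theorem 5.1.** *Let $\nu(x,N)=\bar\nu(N)$ satisfy A3 and*

$$\liminf_{N\to\infty}\bar\nu(N)\sqrt{N/\ln\ln N}>0.$$

*Take $\alpha_{\min}<\alpha_0=\alpha_{\max}=1/16$, $\beta=1/2$, $\eta=31/32$, and any $\Theta$, $N_0$ and $\gamma$. For every $\pi<1$ there are a problem in $\mathbb R^2$, a geometric sequence $\{\varepsilon_k\}$ and a nonempty open set of starting points with the following properties. Assumptions A1–A4 hold, all stationary points are regular, and the gradient covariance is positive definite. From each of these starting points, the iterates converge to a regular saddle with probability at least $\pi$.*

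*Proof.* Write $x=(u,v)$, let $\Omega=[-1/4,1/4]^2$, and put

$$f(u,v)=\tfrac12u^2-4v^2+u^2v+cu^4,\qquad F(x,\xi)=f(x)+\sigma\xi^Tx.$$

Here $\xi$ is uniform on $\{-1,1\}^2$, and the constants $\sigma>0$ and $|c|<1$ are chosen below.

On $\Omega$ the derivative $\partial_uf=u(1+2v+4cu^2)$ has the sign of $u$. So the stationary points are the minimizers $(0,\pm1/4)$ and the saddle $(0,0)$. All three satisfy strict complementarity and have nonsingular $H$. Since $L\le9$, A4 holds.

*Two interval maps.* Let $w=v/u^2$. As $u\to0$, an exact gradient step of length $t$ acts on $w$ by

$$\varphi_t(w)=\frac{(1+8t)w-t}{(1-t)^2},$$

which has the fixed point $1/(10-t)$. Write the fixed points for $t=1/16$ and $t=1/32$ as $\bar w+\Delta$ and $\bar w-\Delta$, respectively. Put

$$W=[\bar w-0.9\Delta,\ \bar w+0.9\Delta]\subset(1/10,1/8).$$

The two slopes are $128/75$ and $1280/961$, and both lie in $(1,7/4)$. Consequently

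$$\begin{aligned}\varphi_{1/16}\big(W\cap\{w\ge\bar w-0.05\Delta\}\big)&\subset\operatorname{int}W,\\ \varphi_{1/32}\big(W\cap\{w\le\bar w+0.05\Delta\}\big)&\subset\operatorname{int}W.\end{aligned} \tag{22}$$

*One iteration.* Suppose that $x_k=(u,v)$ and

$$0<u\le\delta,\quad w\in W,\quad\alpha_k=\tfrac1{16},\quad\|g_k-\nabla f(x_k)\|\le\delta u^2,\quad\varepsilon_k\le\delta u^4. \tag{23}$$

For small $\delta$ the projection is inactive. With $h=1-8w$, the components of $g=g_k$ are

$$g^{(1)}=u(1+O(\delta)),\qquad g^{(2)}=u^2(h+O(\delta)).$$

The noise is linear in $x$. Hence (6) accepts the step length $t$ exactly when

$$D_t:=f(x_k-tg)-f(x_k)+t\nabla f(x_k)^Tg-\frac t{32}\|g\|^2\le\varepsilon_k.$$

For $t=1/32$ we have $D_t=u^2(-1/2048+O(\delta))<0$, so this step is always acceptable.

For $t=1/16$, the contribution $t^2(g^{(1)})^2/2$ of the term $u^2/2$ cancels exactly. Expanding the other terms gives

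$$D_{1/16}=\frac{u^4}{256}\big(q(w)+O(\delta)\big),\qquad q(w)=w+\frac{31}{16}h-\frac92h^2+c\Big(6-\frac14+\frac1{256}\Big).$$

On $W$ we have $0<h<1/5$, so $q'(w)=72h-29/2<-1/10$. Choose $c$ so that $q(\bar w)=0$. This choice satisfies $|c|<1$.

For small $\delta$, the full step is therefore accepted when $w\ge\bar w+0.05\Delta$ and rejected when $w\le\bar w-0.05\Delta$. In between, (22) covers both outcomes. The new point $(u^+,v^+)$ satisfies

$$u^+=u(1-t+O(\delta)),\qquad w^+=\varphi_t(w)+O(\delta).$$

Moreover $s_k^Ty_k/\|s_k\|^2=1+O(\delta)$. We can thus fix $\delta>0$ so that (23) implies

$$0.9u\le u^+\le0.99u,\qquad w^+\in W,\qquad\alpha_{k+1}=\tfrac1{16},\qquad dm_k\le u^2. \tag{24}$$

*The sample size.* Put $\ell(N)=\sqrt{\ln\ln(N+m)/N}$. Choose $m$ so large that $\ell$ is decreasing and $\ell(2N)\le0.8\,\ell(N)$ for all $N\ge1$. By the law of the iterated logarithm there is $D$ such that the event

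$$\Big\|\frac1N\sum_{i=1}^N\xi^i\Big\|\le D\ell(N)\quad\text{for all }N \tag{25}$$

has probability at least $\pi$. By hypothesis $\ell/\bar\nu$ is bounded. So (9) gives a constant $C_1$, independent of $\sigma$, such that

$$\ell(N_{k+1})\le\max\{0.8\,\ell(N_k),\ C_1dm_k\}. \tag{26}$$

Set

$$B=\max\{2C_1,\ 4\ell(N_0)/\delta^2\},\qquad\sigma=\frac{\delta}{BD},\qquad\varepsilon_k=\delta(\delta/2)^42^{-k}.$$

Start anywhere in the open set $\{\delta/2<u<\delta,\ v/u^2\in\operatorname{int}W\}$. We claim that on the event (25), both (23) and $\ell(N_k)\le Bu_k^2$ hold for all $k$.

The latter inequality and (25) imply the noise bound in (23), so the claim holds for $k=0$. If it holds for $k$, then (24) and (26) give

$$\ell(N_{k+1})\le0.8Bu_k^2\le Bu_{k+1}^2.$$

Also $\varepsilon_{k+1}\le\delta u_k^4/2\le\delta u_{k+1}^4$. The other conditions in (23) follow from (24), which completes the induction.

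Thus on (25) we have $u_k\le0.99^k\delta$ and $v_k=O(u_k^2)$. The iterates converge to the saddle. □

Now keep this problem, these parameters and these starting points, and replace the precision by $N^{-1/2}$. By Theorem 4.2 the iterates then converge a.s. to one of the two minimizers.

## 6 Conclusions

Under A1–A4 and a bounded growth factor, the precision function of the variable sample size SPG method has a second order effect. If it is $o(\sqrt{\ln\ln N/N})$, the sampling error alone excludes convergence to excited regular saddles from every starting point. When all stationary points are regular and the noise is nondegenerate, the method then finds a local minimizer without Hessians or injected noise. At the level $\sqrt{\ln\ln N/N}$ this guarantee is lost.

The threshold is sharp for a guarantee that covers all admissible line search parameters. The example uses particular parameters, and we do not claim failure for every fixed choice. The results do not cover the uncapped rule, the precision $\nu=1/N$, curved boundaries, or stationary points that are not regular. Without strict complementarity, even the exact projected gradient method can converge to a saddle from a set of starting points of positive measure; see Nouiehed et al. [17].
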